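# Compact Location Problems: A Short Proof of the Metric Performance Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of adding $p$ facilities to a set $S$ of distinguished nodes in a network with nonnegative node weights and with distances that obey the triangle inequality. Put $q=p+|S|\ge 2$. Radhakrishnan, Krumke, Marathe, Rosenkrantz and Ravi obtained performance guarantees of $2-\omega^*/(\omega^*+d^*)$, $2-2/q$ and $4-6/q$ for the node weighted diameter, average distance and variance objectives. Here $\omega^*$ and $d^*$ are the largest node weight and the diameter of an optimal placement.

We derive all three guarantees from one procedure and one two-sided inequality. The proof needs no transformation of the metric, no search over weight thresholds and no separate calculation for distinguished nodes. It also shows that the approximation factor multiplies only the distance part of the optimal cost. The procedure uses $O(n^2)$ arithmetic operations and comparisons on $n$ nodes.

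## 1 Introduction

A compact location problem asks for a prescribed number of nodes of a network that lie close to one another. A typical example is the choice of processors for a job whose parts must communicate. Radhakrishnan et al. [RK+93] studied three measures of closeness: the diameter (MDP), the average distance (MAP) and the variance (MVP). All three lead to NP-hard problems.

### 1.1 Node weights and distinguished nodes

The main theorem of [RK+93] treats the most general versions, $MDP^D_{wt}$, $MAP^D_{wt}$ and $MVP^D_{wt}$. In these, the nodes have weights, and a given set $S$ must be used together with $p$ further nodes. The objectives are, respectively, the diameter plus the largest weight, the average distance plus the total weight, and the variance plus the total weight.

**Theorem 1.1** ([RK+93, Theorem 1.6]) *Suppose that the node weights are nonnegative, that the distances obey the triangle inequality, and that $|V-S|\ge p$ and $q=p+|S|\ge2$. Then $MDP^D_{wt}$, $MAP^D_{wt}$ and $MVP^D_{wt}$ have polynomial time algorithms with respective performance guarantees*

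$$2-\frac{\omega^*}{\omega^*+d^*},\qquad 2-\frac2q,\qquad 4-\frac6q,$$

*where $\omega^*$ and $d^*$ are the largest node weight and the diameter of an optimal placement.*

The guarantees in Theorems 1.3–1.5 of that paper are the special cases with $S=\emptyset$, with or without node weights.

### 1.2 A sharper statement with a shorter proof

Each objective is the sum of a weight term $W$ and a distance term $D$. The proof becomes simpler when the two are kept apart.

**Theorem 1.2** *Assume the hypotheses of Theorem 1.1. Let $\alpha$ be $2$ for the diameter, $2-2/q$ for the average distance and $4-6/q$ for the variance. With $O(n^2)$ arithmetic operations and comparisons, one can find a feasible placement $X$ such that*

$$W(X)+D(X)\ \le\ W(Y)+\alpha D(Y)\qquad\text{for every feasible placement } Y.$$

Each node in turn acts as a center, assigns a price to every node, and takes the cheapest ones. Two choices of prices replace the reductions used in [RK+93].

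* For the diameter, that paper runs its generic procedure on a sequence of bottleneck subgraphs, one for each weight threshold. But every node of a placement is a good enough center. We use the heaviest, so that the center supplies its own threshold.
* For the variance, that paper absorbs the weights into a new distance $\sqrt{d(u,v)^2+\frac q2(\omega(u)+\omega(v))}$. It must then verify the triangle inequality for this distance and show that the objective is preserved. We put the factor $\alpha$ into the prices instead. The weight term then appears unchanged on both sides of the key inequality, and nothing has to be proved about it.

Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 gives the complete proof, followed by the known reduction showing that the factor 2 for the diameter is best possible unless $\mathbf P=\mathbf{NP}$. The exact algorithms for trees in [RK+93] are separate results and are not treated here.

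## 2 Preliminaries

Let $V$ be a set of $n$ nodes with weights $\omega(v)\ge0$. The distances are symmetric and nonnegative, with $d(v,v)=0$ and $d(x,y)\le d(x,v)+d(v,y)$. The three problems share the following specification.

**Instance:** $V$, $d$ and $\omega$ as above, a set $S\subseteq V$, and an integer $p$ with $0\le p\le|V-S|$ and $q=p+|S|\ge2$.

**Requirement:** Minimize the **cost** $W(X)+D(X)$ over the **feasible placements**, which are the sets $X$ with $S\subseteq X\subseteq V$ and $|X|=q$.

**(a) Diameter.** For $MDP^D_{wt}$,

$$W(X)=\max_{x\in X}\omega(x),\qquad D(X)=\max_{x,y\in X}d(x,y),\qquad \alpha=2.$$

**(b) Average distance and variance.** With $r=1$ for $MAP^D_{wt}$ and $r=2$ for $MVP^D_{wt}$,

$$W(X)=\sum_{x\in X}\omega(x),\qquad D(X)=\binom q2^{-1}\sum_{\{x,y\}\subseteq X}d(x,y)^r,\qquad \alpha=\frac2q+\Bigl(1-\frac2q\Bigr)2^r.$$

The last expression equals $2-2/q$ for $r=1$ and $4-6/q$ for $r=2$. In all cases $\alpha\ge1$.

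The condition $q\ge2$ only ensures that $X$ contains a pair of nodes. If $p=0$, then $S$ is the only feasible placement and both theorems are trivial. We therefore assume $p\ge1$.

## 3 Related Work

Trying every node as a center, and comparing a placement with the star at that center, is the method of [RK+93]. For the unweighted average distance, Bender et al. [BB+04, proof of Theorem 2] give the comparison in a few lines and attribute the ideas to [KM+97]. Our argument reduces to theirs in that special case, and we claim no simplification of it. Cevallos, Eisenbrand and Morell [CEM18, Lemmas 2 and 3] record the comparison for $r$th powers of distances, without node weights and with the larger ratio $2^r$. The sharp comparison for $r=2$, which we reprove in Section 4.2, occurs inside the proof of [RK+93, Theorem 4.6].

The closest later work with node weights is that of Eremin et al. [EG+13]. They obtain a factor of 2 in $O(n^2)$ time for the total node and edge weight of a clique of given size, when the edge weights are metric or squared Euclidean. Like us, they solve an auxiliary star problem exactly. That result does not cover the diameter or the squares of a general metric. Kargar, An and Zihayat [KAZ12] treat a related team formation problem by moving node costs onto edges, as [RK+93] does.

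Guessing the largest weight in an optimal solution is a standard device for bottleneck problems [HoS86]. Guarantees with separate factors for node costs and distances are familiar from uncapacitated facility location [JM+03].

Our contribution is the treatment of the node weights described in Section 1.2. With it, the full theorem takes essentially no more work than the unweighted star comparison. Statements above about the original proof refer to the extended abstract [RK+93]; we have not examined the text of the journal article [KM+97].

## 4 Approximation Results

For a center $v$, define the **price** $\pi_v(x)$ of a node and the **bill** $B_v(X)$ of a set as follows. For the diameter,

$$\pi_v(x)=\begin{cases}\omega(v)+2d(v,x)&\text{if }\omega(x)\le\omega(v),\\ +\infty&\text{otherwise,}\end{cases}\qquad B_v(X)=\max_{x\in X}\pi_v(x).$$

For the average distance and the variance,

$$\pi_v(x)=\omega(x)+\frac{\alpha}{q-1}\,d(v,x)^r,\qquad B_v(X)=\sum_{x\in X}\pi_v(x).$$

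The algorithm for all three problems appears in Figure 1. Ties are broken arbitrarily.

> **PROCEDURE** *Least-Bill*
>
> 1. **For** each $v\in V$, extend $S\cup\{v\}$ to a set $X_v$ of $q$ nodes by adding the remaining nodes of lowest price $\pi_v$.
> 2. **Output** a set $X_v$ for which $B_v(X_v)$ is least.

Figure 1: Procedure for the three objectives

The analysis rests on one inequality, which does not involve $S$. It is proved in Sections 4.1 and 4.2.

**Lemma 4.1** *For each of the three objectives and every set $X$ of $q$ nodes,*

$$W(X)+D(X)\ \le\ \min_{v\in X}B_v(X)\ \le\ W(X)+\alpha D(X).$$

**Proof of Theorems 1.1 and 1.2:** Taking the cheapest nodes minimizes both the sum and the maximum of the prices. Hence $X_v$ minimizes $B_v$ among the feasible placements containing $v$. If $X_u$ is the output and $Y$ is feasible, the lemma gives

$$W(X_u)+D(X_u)\ \le\ B_u(X_u)\ \le\ \min_{v\in Y}B_v(Y)\ \le\ W(Y)+\alpha D(Y).$$

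The $k$ smallest of $n$ numbers can be selected with $O(n)$ comparisons [BF+73], so each center takes $O(n)$ operations. (Sorting suffices for polynomial time.) This proves Theorem 1.2.

Now let $Y$ be optimal. Since $W(Y)\ge0$ and $\alpha\ge1$, the right side is at most $\alpha$ times the optimal cost. For the diameter it equals $\omega^*+2d^*$, which is $2-\omega^*/(\omega^*+d^*)$ times the optimal cost $\omega^*+d^*$. If the optimal cost is zero, so is the cost of the output. This proves Theorem 1.1. $\square$

### 4.1 Diameter plus the largest node weight

**Proof of Lemma 4.1, case (a):** For $v\in X$, the bill $B_v(X)$ is finite exactly when $v$ is a heaviest node of $X$. It then equals $W(X)+2R$, where $R=\max_{x\in X}d(v,x)$. The triangle inequality gives $D(X)\le2R$, and $R\le D(X)$ because $v\in X$. $\square$

### 4.2 Average distance or variance plus the total node weight

**Proof of Lemma 4.1, case (b):** For $v\in X$, let $R_v$ be the mean of $d(v,x)^r$ over $x\in X-\{v\}$, so that $B_v(X)=W(X)+\alpha R_v$. The mean of $R_v$ over $v\in X$ is $D(X)$. Thus $R_v\le D(X)$ for some $v$, which gives the right inequality.

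For the left inequality, fix any $v\in X$. The pairs containing $v$ form a fraction $2/q$ of all pairs in $X$, and the mean of $d^r$ over them is $R_v$. Any other pair $\{x,y\}$ satisfies

$$d(x,y)^r\ \le\ \bigl(d(v,x)+d(v,y)\bigr)^r\ \le\ 2^r\cdot\frac{d(v,x)^r+d(v,y)^r}{2},$$

by the triangle inequality and the convexity of $t^r$. All nodes of $X-\{v\}$ lie in equally many of these other pairs. So the mean of $d^r$ over them, if there are any, is at most $2^rR_v$. Therefore

$$D(X)\ \le\ \frac2q\,R_v+\Bigl(1-\frac2q\Bigr)2^rR_v\ =\ \alpha R_v.\qquad\square$$

### 4.3 The lower bound for the diameter

The proof of the main theorem is now complete. Theorem 1.3 of [RK+93] also contains a hardness assertion, for which we include the standard reduction.

**Proposition 4.2** *Fix $\gamma<2$ and $\beta\ge0$. Unless $\mathbf P=\mathbf{NP}$, no polynomial time algorithm always finds a placement of diameter at most $\gamma\cdot OPT+\beta$, where $OPT$ is the least possible diameter. This holds even when $S=\emptyset$, all node weights are zero and the distances obey the triangle inequality.*

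**Proof:** It is NP-complete to decide, given a graph and an integer $p\ge2$, whether the graph has a clique on $p$ nodes [GJ79]. Choose an integer $M$ with $(2-\gamma)M>\beta$. Put adjacent nodes at distance $M$ and all other pairs of distinct nodes at distance $2M$. The triangle inequality holds. A placement has diameter $M$ if it is a clique, and $2M$ otherwise. Since $\gamma M+\beta<2M$, such an algorithm would return a clique whenever one exists. $\square$
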